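# Brauer Diagrams for Every Family of Groups with Boundedly Many Equivariant Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The equivariant linear layers between tensor powers of $\mathbb{R}^n$ are known to be spanned by diagrams for the orthogonal, symplectic, symmetric and several other groups, each by a separate argument. We determine when such a description exists. A necessary condition on a sequence of compact groups $G_i\le O(n_i)$ is that the number of weights in a layer of each tensor order stays bounded. We prove that this condition is also sufficient. Along a subsequence, finitely many invariant tensors, inserted as boxes into Brauer diagrams, give a basis of the layers of every order, indexed by diagrams that do not depend on the group. The result extends to all completely reducible matrix groups. It is the analogue for linear groups of the finite language theorem of Cherlin and Hrushovski, and it depends on the classification of finite simple groups.

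## 1. Introduction

To build an equivariant neural network on tensors, one has to know the equivariant linear maps $(\mathbb{R}^n)^{\otimes k}\to(\mathbb{R}^n)^{\otimes l}$. Pearce-Crump (2023) wrote these down for $O(n)$, $SO(n)$ and $Sp(n)$, using the diagrams of Brauer (1937). That paper ends by asking which other groups have a Schur–Weyl duality with diagrams that would describe their networks in the same way.

Two features make Brauer's description useful. The diagrams do not depend on $n$, so one architecture serves a whole family of groups. Also, the diagrams of all orders are assembled from a finite stock of pieces. The first feature forces the number of weights in a layer to be bounded across the family. We show that, after passing to a subsequence, this bound alone produces both features. No compatibility between the groups is assumed, and they may be finite, connected or neither.

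Boundedness does not formally prevent new generators from appearing in infinitely many orders. Indeed, the corresponding statement for compact quantum groups is false (Section 6).

Our contributions are the following.

1. We prove a first fundamental theorem, uniform in the dimension, for every sequence of compact groups with boundedly many layers of each order (Theorem 4.1). This characterises the sequences that have a Brauer-type duality.
2. We extend it to noncompact groups, and give a version for a single group with constants independent of $n$ (Section 5).
3. As the main tool, we prove that the integral permutation module of any limit of finite permutation groups with few orbits on tuples is Noetherian (Theorem 4.2).

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. For a closed subgroup $G\le O(n)$ acting on $V=\mathbb{R}^n$, put
$$d_m(G)=\dim (V^{\otimes m})^G .$$
The inner product identifies $\operatorname{Hom}_G(V^{\otimes k},V^{\otimes l})$ with $(V^{\otimes(k+l)})^G$. Thus a linear layer from order $k$ to order $l$ has $d_{k+l}(G)$ weights for each pair of features.

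**Definition 2.1.** A sequence of closed subgroups $G_i\le O(n_i)$ has *boundedly many layers* if $\sup_i d_m(G_i)<\infty$ for every $m$.

## 3. Brauer Diagrams with Boxes

**Definition 3.1.** A *signature* is a finite list $(r_1,\dots,r_s)$ of positive integers. A *$(k,l)$-diagram* of this signature consists of:

- $l$ top vertices and $k$ bottom vertices;
- finitely many boxes, where a box has a label $j\in[s]$ and $r_j$ ordered legs;
- a partition of all the vertices and legs into pairs.

Given tensors $T_j\in V^{\otimes r_j}$, a diagram $d$ defines a matrix $E_d(T):V^{\otimes k}\to V^{\otimes l}$. Place $T_j$ in each box labelled $j$, place a Kronecker delta on each pair, and sum over the indices of the legs. If the $T_j$ are $G$-invariant, then $E_d(T)$ is $G$-equivariant. Diagrams without boxes are Brauer diagrams.

**Definition 3.2.** A *Brauer-type duality* for a sequence $(G_i)$ consists of a signature, $G_i$-invariant tensors $T^{(i)}=(T_1^{(i)},\dots,T_s^{(i)})$ of that signature, and finite sets $\mathfrak D_k^l$ of $(k,l)$-diagrams that do not depend on $i$. We require that, for every $k,l\ge0$, the matrices
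$$E_d(T^{(i)}),\qquad d\in\mathfrak D_k^l,$$
form a basis of $\operatorname{Hom}_{G_i}((\mathbb{R}^{n_i})^{\otimes k},(\mathbb{R}^{n_i})^{\otimes l})$ for all sufficiently large $i$.

The same signature has to serve for all $k$ and $l$. When $k=l$, the diagrams give a basis of the centraliser algebra of $G_i$, as in Schur–Weyl duality.

## 4. A Diagram Basis for $\operatorname{Hom}_G((\mathbb{R}^n)^{\otimes k},(\mathbb{R}^n)^{\otimes l})$

**Theorem 4.1 (Existence of Brauer-type dualities).** *For a sequence of closed subgroups $G_i\le O(n_i)$, the following are equivalent.*

1. *The sequence has boundedly many layers.*
2. *Every subsequence has a further subsequence with a Brauer-type duality.*

Condition 2 implies condition 1, because a subsequence along which $d_m(G_i)\to\infty$ has no further subsequence with a duality. The converse is proved in the Technical Appendix. Passing to a subsequence is unavoidable (Appendix E).

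The proof splits $\mathbb{C}^n$ into blocks that the group permutes. Up to a phase on each block, the action is described by a permutation group with few orbits on tuples and a semisimple Lie algebra. The first is handled by the theorem of Cherlin and Hrushovski (2003), and the second by classical invariant theory. What remains are multiplicative relations among the phases, which can involve arbitrarily many blocks. The next theorem shows that finitely many of these imply all the others.

**Theorem 4.2 (Noetherianity).** *Let $G_i$ be permutation groups on finite sets $X_i$. Suppose that, for every $m$, the number of orbits on $X_i^m$ is bounded. Let $\widehat G$ and $\widehat X$ be their ultraproducts along a non-principal ultrafilter. Then the free abelian group $\mathbb{Z}[\widehat X]$ is a Noetherian $\widehat G$-module.*

## 5. Noncompact Groups and Single Groups

### 5.1 Noncompact groups

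In an *oriented* diagram, each vertex and leg stands for a space $W$ or for its dual, and each pair joins one of each kind.

**Corollary 5.1.** *Let $G_i$ be any groups acting completely reducibly on finite-dimensional complex spaces $W_i$. Suppose that $\dim\operatorname{End}_{G_i}(W_i^{\otimes k})$ is bounded for each $k$. Then a subsequence has a Brauer-type duality with oriented diagrams, for all mixed tensor powers of $W_i$ and $W_i^*$.*

*Proof.* The Zariski closure of the image of $G_i$ is reductive. It has a Zariski dense compact subgroup $K_i$, which has the same invariant tensors. View $K_i$ as an orthogonal group on the real space $V_i$ underlying $W_i$, so that $V_i\otimes\mathbb{C}=W_i\oplus W_i^*$. If $\chi_i$ is the character of $W_i$, then $d_m(K_i)\le 2^m\int|\chi_i|^m$, which is bounded. Apply Theorem 4.1, split every box and pair according to $W_i\oplus W_i^*$, and extract bases along a further subsequence. ∎

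This covers the symplectic and Lorentz groups.

### 5.2 Single groups

**Corollary 5.2.** *For all positive integers $c_1,c_2,\dots$ and every function $\varphi:\mathbb{N}\to\mathbb{N}$, there is an $R$ with the following property. Let $n$ be arbitrary, and let $G\le O(n)$ be closed with $d_m(G)\le c_m$ for $1\le m\le R$. Then, for some $r\le R$, all layers with $k+l\le\varphi(r)$ are spanned by diagrams with at most $R$ boxes, each containing a $G$-invariant of order at most $r$.*

*Proof.* Otherwise choose a counterexample $G_R$ for every $R$. This sequence has boundedly many layers. Take a duality for a subsequence, and let $r$ bound its signature. The sets $\mathfrak D_k^l$ with $k+l\le\varphi(r)$ contain finitely many diagrams, which gives a contradiction for large $R$. ∎

## 6. Related Work

Diagram descriptions have been found family by family. Besides Brauer's groups, they are known for the symmetric groups, whose layers were used by Maron et al. (2019), and for the easy groups of Banica and Speicher (2009). They are also known for finite general linear groups (Knop, 2007; Entova-Aizenbud and Heidersdorf, 2022) and for Clifford groups (Gross et al., 2021; Bittel et al., 2025). Harman and Snowden (2025, Sections 1.4–1.5) study ultraproducts of representation categories of finite classical groups. They ask for diagrammatic descriptions beyond the general linear case, and for general results on smoothly approximable groups. Proposition A.1 below says that the tensor categories obtained in this way from compact groups have finitely many generating morphisms.

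For one fixed compact group, finite generation follows from Schrijver (2008), with generators that depend on the group and its dimension. Finzi et al. (2021) compute the layers of one group at a time numerically.

The closest earlier result is the finite language theorem of Cherlin and Hrushovski (2003), which builds on Kantor et al. (1989). It yields Theorem 4.1 for groups of permutation matrices, and we use it for that case. It does not cover continuous groups, phases of unbounded order, or representations such as those of Weil and Clifford. Guralnick and Tiep (2005) classified the groups that have the same low-order layers as a classical group. Our reduction to blocks follows the standard pattern used there.

The well-quasi-ordering method behind Theorem 4.2 is due to Ahlbrandt and Ziegler (1986). Its use along a tree of geometries comes from Hrushovski (1989) and Cherlin and Hrushovski (2003, Chapter 4), where versions of Lemma B.3 appear. Related Noetherianity theorems for particular families were proved by Church et al. (2014), Putman and Sam (2017), and Sam and Snowden (2017). We give a direct group-theoretic proof of the general integral statement that we need.

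Raum and Weber (2016) showed that there are uncountably many categories of partitions, so some are not finitely generated. Each defines compact quantum groups whose layer counts are bounded by the Bell numbers. The analogue of Theorem 4.1 for quantum groups, with planar diagrams, therefore fails.

## 7. Limitations, Discussion, and Future Work

Theorem 4.1 is an existence theorem. It gives no bound on the orders of the boxes, and Appendix E shows that upper bounds on the $d_m$ cannot give one. The basis of a given order is guaranteed only for large $i$, just as Brauer diagrams are independent only for large $n$. We do not prove that the linear relations among the diagrams follow from finitely many local rules. Such a second fundamental theorem is the natural next question. We report no experiments.

## 8. Conclusion

Up to passing to a subsequence, a family of compact groups has a Brauer-type description of its layers exactly when its layers have boundedly many weights. A count of parameters is therefore enough to decide whether a diagram calculus exists.

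# Technical Appendix

## A. Conventions and Quoted Results

### A.1 Conventions

Fix a non-principal ultrafilter on the indices $i$, and drop the index. Every group, set, element, tensor and scalar is then a sequence, and an assertion is meant for almost all $i$. A natural number is *bounded* if it is constant for almost all $i$.

Lengths of tuples, orders of tensors, sizes of diagrams and numbers of terms in linear combinations are always bounded. Scalars may depend on $i$ arbitrarily. The elements of a set $X$, in this sense, form its ultraproduct $\widehat X$.

We prove the following.

**Proposition A.1.** *Suppose that $d_m(G)$ is bounded for every $m$. Then there is an $r$ such that every $G$-invariant tensor is a linear combination of diagrams whose boxes contain $G$-invariants of order at most $r$.*

*Deduction of Theorem 4.1.* Let $T$ consist of bases of the invariants of orders $1,\dots,r$. Its signature is constant for almost all $i$. Apply the proposition to each member of a basis of the invariants of order $m$, and expand the boxes in terms of $T$. This gives a fixed finite set of diagrams that spans for almost all $i$. One of its finitely many subsets is a basis for all $i$ in some set $I_m$ of the ultrafilter. Choose increasing indices $i_a\in I_0\cap\dots\cap I_a$. They give a subsequence with a duality. The same argument applies to any subsequence of the original sequence. ∎

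For a finite $G$-set $X$, let $o_m(X)$ be the number of orbits on $X^m$. Call $X$ *tame* if every $o_m(X)$ is bounded. Call a finite simple group *basic* if its order is unbounded and it is either alternating or classical over a field of bounded size.

### A.2 Quoted results

We use the classification of finite simple groups and the standard structure of the groups of Lie type (Carter, 1972; Gorenstein et al., 1998). We also use the following three results.

**Theorem A.2** (Cherlin and Hrushovski, 2003, Theorems 1 and 2). *Let $\Omega$ be a tame $G$-set. There is an $m_0$ such that, for every $m$, each $G$-orbit on $\Omega^m$ is defined by a first-order formula, independent of $i$, in the relations given by the $G$-orbits on $\Omega^{m_0}$.*

In their terminology, $\widehat\Omega$ with all orbits named is strongly quasifinite. It is therefore Lie coordinatizable and can be presented in a finite language. Łoś's theorem gives the form above.

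**Theorem A.3** (Kantor et al., 1989). *Let $H$ be a finite primitive permutation group with boundedly many orbits on $5$-tuples. Then $H$ has normal subgroups $E\le Z\le N$ such that $E$ is trivial or regular, the indices $[H:N]$ and $[Z:E]$ are bounded, and $N/Z$ is a direct product of boundedly many basic groups.*

This is the part of their classification that we need.

**Theorem A.4 (Subgroups of small index).**

1. *A subgroup of $A_d$ of index $d^{O(1)}$ contains the pointwise stabiliser of boundedly many points.*
2. *A subgroup of $SL_m(\mathbb F)$ of index $|\mathbb F|^{O(m)}$ contains the pointwise stabiliser of boundedly many vectors and linear forms.*

Part 1 follows from Dixon and Mortimer (1996, Theorem 5.2A). For part 2, the main theorem of Evra et al. (2024) shows that a subgroup of index $t$ contains a conjugate of a standard $SL_{m-c}(\mathbb F)$ whose index in $SL_m(\mathbb F)$ is at most $t^{C}$, with $C$ absolute. This bounds $c$.

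We also need the case of a single group, due to Schrijver (2008).

**Lemma A.5.** *For one fixed closed subgroup $K\le O(W)$, all invariants are spanned by diagrams in finitely many invariants.*

*Proof.* The pointwise stabilisers of the $K$-invariants of order at most $r$ form a descending chain of compact Lie groups with intersection $K$. Hence $K$ is the stabiliser of a finite tuple $T$ of tensors.

For $f\in(W^{\otimes m})^K$, the map $gT\mapsto gf$ is continuous on the $O(W)$-orbit of $T$. Approximate it by polynomial maps and average over $O(W)$. This shows that the values at $T$ of equivariant polynomial maps are dense in $(W^{\otimes m})^K$, and so fill it. By Brauer's theorem for $O(W)$, these values are combinations of diagrams in $T$. ∎

## B. Proof of Theorem 4.2

### B.1 Open subgroups

Call a subgroup $K$ of a finite group $G$ *open* if $G/K$ is tame. Subgroups of bounded index are open. Openness is preserved by automorphisms and by surjective homomorphisms.

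**Lemma B.1.** *Products and disjoint unions of two tame $G$-sets are tame. In particular, the intersection of two open subgroups is open. If $K\le H\le G$, then $K$ is open in $G$ if and only if $K$ is open in $H$ and $H$ is open in $G$.*

*Proof.* Let $\pi_X(g)$ be the number of fixed points of $g$ on $X$, so that $o_m(X)=\mathbb E_G\,\pi_X^m$. The first claim follows from the Cauchy–Schwarz and Minkowski inequalities.

If $K$ is open in $G$, then $G/H$ is a quotient of $G/K$, and the $H$-orbits on $(H/K)^m$ inject into the $G$-orbits on $(G/K)^m$.

Conversely, write $\pi_{G/K}(g)$ as a sum over the fixed points of $g$ on $G/H$. Convexity and then Cauchy–Schwarz give
$$o_m(G/K)\le\mathbb E_H\big[\pi_{G/H}^{m-1}\,\pi_{H/K}^{m}\big]\le\big(o_{2m-1}(G/H)\,o_{2m}(H/K)\big)^{1/2}.\qquad∎$$

### B.2 Tame sets for basic groups

To a basic group $S$ we attach a normal generating subset $C_S$, a group $\Lambda_S$ with a homomorphism to $S$, and a tame $\Lambda_S$-set $J_S$.

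- If $S=A_d$, then $C_S$ consists of $1$ and the $3$-cycles, $\Lambda_S=S$, and $J_S=[d]$.
- If $S$ is classical, then $C_S$ consists of $1$ and the long root elements. In the linear case let $W$ be the natural module. Otherwise write the natural module as $(W\oplus W')\perp W_0$, with $W,W'$ totally singular and in duality, and $\dim W_0\le2$. Put $\Lambda_S=SL(W)$ and $J_S=W\times W^*$.

An element of $C_S$ is determined by a bounded tuple of points, or of vectors and linear forms on the natural module. Hence $|C_S|\le|J_S|^{O(1)}$, and $C_S$ is a tame $\Lambda_S$-set under conjugation.

**Lemma B.2.** *Let $P=\prod S$ be a product of boundedly many basic groups, let $\Lambda=\prod\Lambda_S$, and let $Q$ be a tame $P$-set. For some bounded $e$ and $c$, there is a $\Lambda$-equivariant surjection onto $Q$ from a $\Lambda$-invariant subset of*
$$\mathbf J=[e]\times\prod_S J_S^{\,c}.$$

*Proof.* Fix a factor $S$. Consider the relation that holds between $q$ and $q'$ if a product of $a$ elements of $C_S$ takes $q$ to $q'$. It is $P$-invariant, and it grows strictly with $a$ until it is the relation of lying in one $S$-orbit. So products of $\ell=o_2(Q)$ elements suffice.

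The stabiliser of any $q$ in $\Lambda_S$ therefore has index $|J_S|^{O(1)}$. By Theorem A.4, $q$ is fixed by the stabiliser $\Lambda_b$ of some $b\in\prod_SJ_S^c$.

Applying products to $q$ gives a $\Lambda_b$-equivariant surjection from the Cartesian product $\prod_S C_S^{\ell}$ onto $Pq$. Its domain has boundedly many $\Lambda_b$-orbits. Thus $Q$ has a bounded number $e$ of $\Lambda$-orbits, and each is an image of the orbit of some tuple $b$. ∎

### B.3 Coordinates along a branch

In proving Theorem 4.2 we may assume that $X$ is transitive. Choose a maximal chain
$$G=H_0>H_1>\dots>H_h,\qquad X=G/H_h.$$
Its length is less than $o_2(X)$. The cosets of the $H_j$ form a rooted tree whose leaves are the points of $X$. Each $H_{j-1}$ acts primitively on the tame set $F_j=H_{j-1}/H_j$.

We define homomorphisms $\rho_j:N_j\to P_j$ recursively. Apply Theorem A.3 to the group induced on $F_j$, obtaining $E\le Z\le N$. Let $N_j\trianglelefteq H_{j-1}$ be the preimage of $N$, and put
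$$R_j=N_j\cap\bigcap_{a<j}\ker\rho_a .$$
This subgroup is normal in $H_{j-1}$. Its image in $N/Z$ is therefore a product $P_j$ of some of the simple factors. Let $\rho_j$ be the projection onto $P_j$. Then $\ker\rho_j$ is normal in $H_{j-1}$, and $\rho_j(R_j)=P_j$. Put $P=P_1\times\dots\times P_h$ and $D_j=N_1\cap\dots\cap N_j$.

These maps have two properties.

**(i)** *If $K\le D_h$ is open in $G$, then $(\rho_1,\dots,\rho_h)(K)$ is open in $P$.*

Since $\rho_j(R_j)=P_j$, we have
$$(\rho_1,\dots,\rho_j)(D_j)=(\rho_1,\dots,\rho_{j-1})(D_j)\times P_j .$$
As $D_j$ is open in $D_{j-1}$, induction and Lemma B.1 show that this group is open in $P_1\times\dots\times P_j$. One more use of Lemma B.1 gives (i).

**(ii)** *There is an open subgroup $K_j\le H_{j-1}$ such that $K_j\cap\bigcap_{a\le j}\ker\rho_a$ acts trivially on $F_j$.*

The group induced on $F_j$ by $\bigcap_{a\le j}\ker\rho_a$ lies in $Z$. A point stabiliser in $Z$ meets $E$ trivially, so it has bounded order. Hence some bounded tuple in $F_j$ has trivial stabiliser in $Z$. Take $K_j$ to be the stabiliser of that tuple in $H_{j-1}$.

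Now let $\mathcal Y$ be the set of tuples
$$(x;\ \phi_1,\dots,\phi_h;\ \kappa_1,\dots,\kappa_h),\qquad x\in X,\quad \phi_j\in G/\ker\rho_j,\quad\kappa_j\in G/K_j,$$
in which $\phi_j$ and $\kappa_j$ are contained in the coset $xH_{j-1}$. The group $G$ acts on the left. The group $P_j=N_j/\ker\rho_j$ acts by $\phi_j\mapsto\phi_jp^{-1}$, and this commutes with $G$. So $Q=G\backslash\mathcal Y$ is a $P$-set.

*The $P$-set $Q$ is tame.* The quotient $\mathcal Y/P$ lies in the tame $G$-set $X\times\prod G/N_j\times\prod G/K_j$. Hence $Q$ has boundedly many $P$-orbits. Represent a point of $Q$ by a tuple with $x=H_h$ and $\phi_j=t_j\ker\rho_j$, where $t_j\in H_{j-1}$. Let $K\le D_h$ be the stabiliser of its image in $\mathcal Y/P$, which is open in $G$. The stabiliser of the point in $P$ is
$$\{(\rho_j(t_j^{-1}gt_j))_j:g\in K\}.$$
It differs from the group in (i) by an automorphism of $P$, so it is open.

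Let $Q_j$ be the set of $G$-orbits of the shorter tuples $(xH_j;\phi_1,\dots,\phi_j;\kappa_j)$. It is a $P$-equivariant quotient of $Q$.

If $\kappa_j=tK_j$, then the stabiliser in $G$ of $(\phi_1,\dots,\phi_j;\kappa_j)$ is the conjugate by $t$ of the group in (ii). This gives a third property.

**(iii)** *For fixed $(\phi_1,\dots,\phi_j;\kappa_j)$, distinct children of the node $tH_{j-1}$ give distinct elements of $Q_j$.*

Finally, fix a surjection onto $Q$ as in Lemma B.2. By composition it also covers each $Q_j$.

### B.4 Ordering the leaves

Suppose that Theorem 4.2 fails. Then there are $w_1,w_2,\ldots\in\mathbb{Z}[\widehat X]$, none of which lies in the submodule generated by its predecessors.

Form the many-sorted ultraproduct of all the groups, sets and maps introduced above. Take a countable elementary substructure that contains the supports of the $w_a$. *For the rest of Appendix B, all symbols refer to this substructure.* The $w_a$ still generate a strictly ascending chain of $G$-submodules of $\mathbb{Z}[X]$.

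**Lemma B.3.** *Each $J_S$ has a well-order with the following property. Let $\mathcal M_S$ be the monoid of strictly increasing maps $J_S\to J_S$ that agree on every finite set with some element of $\Lambda_S$. Then, for every $c$, the relation $b'\in\mathcal M_Sb$ is a well-quasi-order on $J_S^c$.*

*Proof.* In the alternating case, identify $J_S$ with $\mathbb{N}$. Every strictly increasing map lies in $\mathcal M_S$. Apply Dickson's lemma to the gaps in tuples of a fixed order type.

In the classical case, $W$ and $W^*$ are spaces of countably infinite dimension over a finite field $\mathbb F$ of characteristic $p$, with a non-degenerate pairing. Alternating Gram–Schmidt steps give them dual bases. Thus $J_S$ is the set of finitely supported sequences in $\mathbb F^2$. Order $\mathbb F^2$ with $0$ least, and compare two sequences at the last position where they differ.

Write a $c$-tuple as a finite word over the alphabet $(\mathbb F^2)^c$, and mark the last occurrence of each letter. By the pigeonhole principle and the lemma of Higman (1952), any infinite sequence of words contains a word $w$ and a later word $w'$ such that:

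- they use the same letters, with the same multiplicities modulo $p$;
- the marked word $w$ is a subword of the marked word $w'$, through an increasing map $\iota$ of positions.

Define a map $\psi$ from the positions of $w'$ to those of $w$. Put $\psi(\iota(a))=a$, and send every other position to the last occurrence of its letter in $w$. Beyond the ends of the words, extend $\psi$ and $\iota$ as mutually inverse shifts. Then
$$\max\psi^{-1}(a)=\iota(a),\qquad|\psi^{-1}(a)|\equiv1\pmod p .$$

The map $\alpha(v)=v\circ\psi$ takes $w$ to $w'$. It is strictly increasing by the first identity, and it preserves the pairing by the second. It is linear on $W$ and on $W^*$, and $\Lambda_S$ is transitive on biorthogonal systems of any given finite length. Hence $\alpha\in\mathcal M_S$. ∎

Order $\mathbf J$ lexicographically, and well-order each $Q_j$ by least preimages in $\mathbf J$.

For each node $u\in G/H_{j-1}$, choose cosets $\phi_j(u)$ and $\kappa_j(u)$ contained in $u$. The choices at the ancestors of a leaf $x$ give a tuple in $\mathcal Y$, and so a point $q_x\in Q$. In the same way, a node $y$ at level $j$ receives a label $\operatorname{lab}(y)\in Q_j$. By (iii), siblings have distinct labels. Order the leaves lexicographically by the labels along their branches. This is a well-order on $X$.

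Write $x\preceq x'$ if, for every finite set $Y$ of leaves smaller than $x$, some $g\in G$ satisfies $gx=x'$ and $gy<x'$ for all $y\in Y$.

**Lemma B.4.** *Every infinite sequence of leaves has an infinite subsequence in which each term is $\preceq$ every later term.*

*Proof.* For a leaf $x$, let $b_0(x)\in\mathbf J$ be a preimage of $q_x$. For $1\le j\le h$, let $b_j(x)$ be the least preimage of $\operatorname{lab}(xH_j)$. By Lemma B.3, we can pass to an infinite subsequence such that, for any term $x$ and later term $x'$, some $\alpha\in\prod_S\mathcal M_S$ takes $b_j(x)$ to $b_j(x')$ for all $0\le j\le h$. The map $\alpha$ is strictly increasing on $\mathbf J$.

Let $Y$ be a finite set of leaves smaller than $x$. For $y\in Y$, let $j$ be the first level with $yH_j\ne xH_j$, and let $b(y)<b_j(x)$ be the least preimage of $\operatorname{lab}(yH_j)$. Choose $\lambda\in\Lambda$ that agrees with $\alpha$ on all the $b(y)$ and $b_j(x)$.

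Then $\lambda q_x=q_{x'}$. So, for some $g\in G$, the pair $(g,\lambda)$ takes the tuple chosen for $x$ to the tuple chosen for $x'$. In particular $gx=x'$. For $y$ and $j$ as above, the node $gyH_j$ is a sibling of $x'H_j$, and the definition of the labels gives
$$\operatorname{lab}(gyH_j)=\lambda\operatorname{lab}(yH_j).$$
This label has the preimage $\alpha b(y)<b_j(x')$. Hence $gy<x'$. ∎

*Proof of Theorem 4.2.* For a submodule $L\subseteq\mathbb{Z}[X]$, let $I_x(L)\subseteq\mathbb{Z}$ be the ideal of coefficients at $x$ of the elements of $L$ supported on $\{y:y\le x\}$. If $x\preceq x'$, then $I_x(L)\subseteq I_{x'}(L)$.

Take our chain $L_1\subsetneq L_2\subsetneq\cdots$. Choose an element of $L_{a+1}\setminus L_a$ whose largest support point $x_a$ is as small as possible. Then $I_{x_a}(L_a)\subsetneq I_{x_a}(L_{a+1})$. Along a subsequence given by Lemma B.4, we have
$$I_{x_a}(L_a)\subsetneq I_{x_a}(L_{a+1})\subseteq I_{x_b}(L_b)\qquad(a<b).$$
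This is a strictly ascending chain of ideals of $\mathbb{Z}$, a contradiction. ∎

## C. The Blocks

We return to the conventions of A.1 and the hypothesis of Proposition A.1. From now on $V=\mathbb{C}^n$, identified with $V^*$ through the standard bilinear form. Complex invariants are spanned by real ones, so it is enough to prove the proposition over $\mathbb{C}$.

A *tensor module* is a $G$-module embedded in a direct sum of boundedly many tensor powers of $V$. It has bounded length, and its invariants have bounded dimension. A finite $G$-set $\Omega$ is *visible* if $\mathbb{C}[\Omega]$ is a tensor module. Visible sets are tame, and a disjoint union of boundedly many visible sets is visible.

The next lemma uses the polynomial argument of Delsarte et al. (1977).

**Lemma C.1.** *Let $Y$ be a finite $G$-invariant subset of a tensor module. If only boundedly many distances occur between its points, then $Y$ is visible.*

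*Proof.* Let $s_1,\dots,s_D$ be the nonzero squared distances. The polynomial $\prod_a(\|w-y\|^2-s_a)$ in $w$ and $\bar w$ vanishes at every point of $Y$ except $y$. Hence the vectors $(y^{\otimes a}\otimes\bar y^{\otimes b})_{0\le a,b\le D}$, for $y\in Y$, are linearly independent. ∎

**Lemma C.2.** *Let $H\le PU(U)$ be a finite group with a normal simple subgroup $S$ of Lie type over $\mathbb F_q$. If $\operatorname{End}(U)$ has bounded length as an $H$-module, then $q$ is bounded.*

*Proof.* Suppose that $q$ is unbounded. Then the Schur cover $\widetilde S$ is the simply connected group of the same type, and $U$ is a nontrivial $\widetilde S$-module.

Let $RT$ be a Borel subgroup of $\widetilde S$, with unipotent radical $R$ and torus $T$. Let $Z\le Z(R)$ be the highest root subgroup. We normalise $q$ so that $Z\cong(\mathbb F_q,+)$. The torus acts on $Z$ through a homomorphism $\alpha:T\to\mathbb F_q^\times$ whose image has index at most $2$.

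Some nontrivial character of $Z$ occurs in $U$. The spectral projections for the nontrivial characters are fixed by $R$ and are permuted freely by $\alpha(T)$. Hence, for every character $\theta$ of $\alpha(T)$, the character $\theta\circ\alpha$ of $T$ occurs in $\operatorname{End}(U)^R$.

If $M$ is an irreducible $\widetilde S$-module, the characters of $T$ in $M^R$ lie in one Weyl orbit, by Mackey's formula and the Bruhat decomposition. A Weyl orbit contains at most $16$ of the characters $\theta\circ\alpha$. For the Suzuki and Ree groups, this holds because the Weyl group has order at most $16$. For the other groups, restrict an equation $\theta'\circ\alpha=\theta\circ\alpha\circ w$ to the coroot of $\alpha$. This gives $\theta'(s^2)=\theta(s^j)$ for all $s\in\mathbb F_q^\times$, with $|j|\le2$, which leaves at most $10$ choices of $\theta'$.

Diagonal automorphisms fix $T$ pointwise, and there are at most $6\log_2q$ products of field and graph automorphisms. By Clifford's theorem, an irreducible $H$-submodule of $\operatorname{End}(U)$ therefore accounts for at most $96\log_2q$ of the $\theta$. There are at least $(q-1)/2$ of them, a contradiction. ∎

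Choose a maximal commutative $G$-invariant $*$-subalgebra of $\operatorname{End}(V)$. Let $X$ be its set of minimal projections, which is a visible set. Write $V_x$ for the image of $x$, and put
$$\mathcal A=\bigoplus_{x\in X}\operatorname{End}(V_x).$$
Let $\mathfrak s=\bigoplus_z\mathfrak s_z$ be the derived algebra of the Lie algebra of $G$, decomposed into simple ideals. Its complexification is a tensor module.

**Proposition C.3.** *There is a visible set $\Omega\supseteq X$ such that $\mathcal A$ embeds, as a $G$-module, in a direct sum of boundedly many tensor powers of $\mathbb{C}[\Omega]\oplus\mathfrak s_{\mathbb{C}}$.*

*Proof.* Let $x$ represent one of the boundedly many orbits on $X$, and put $H=G_x$. For each $a\ge1$, the module induced from $\operatorname{End}(V_x)^{\otimes a}$ lies in $\mathcal A^{\otimes a}$. So the $H$-invariants of $\operatorname{End}(V_x)^{\otimes a}$ have bounded dimension. In particular, $\operatorname{End}(V_x)$ has bounded length under $H$.

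By maximality, every $H$-invariant unital $*$-subalgebra of $\operatorname{End}(V_x)$ has trivial centre. Choose a minimal nonscalar one, pass to its commutant, and repeat. This writes $\operatorname{End}(V_x)$ as a tensor product of matrix algebras $B=\operatorname{End}(U)$, each having no $H$-invariant unital $*$-subalgebras except $\mathbb{C}$ and $B$. The number of factors is bounded by the length. Let $\bar H\le PU(U)$ be the group induced on one factor.

*Case 1: $\bar H$ is infinite.* Its Lie algebra $\mathfrak h\subseteq\mathfrak{su}(U)$ generates $B$. Hence $\mathfrak h$ has trivial centre. Since $H$ contains the identity component of $G$, the algebra $\mathfrak h$ is an $H$-equivariant quotient of $\mathfrak s$.

In the remaining cases $\bar H$ is finite and nontrivial. Let $N$ be a minimal normal subgroup. Its lifts span $B$. We find a finite $H$-invariant set $Y$ of unitaries that generates $B$ and has boundedly many distances.

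*Case 2: $N$ is an elementary abelian $p$-group.* Choose unitary lifts $u_v$ of the elements $v\in N$. They commute up to scalars. If $v\neq1$, then $u_v$ is not central, and so it has trace zero. The $u_v$ therefore form an orthogonal basis of $B$. The tensors
$$\sum_{v\ne1}u_v\otimes u_v^{a}\otimes u_v^{-1-a},\qquad0\le a<p,$$
do not depend on the choice of lifts, so they are $H$-invariant. They are nonzero and mutually orthogonal. Thus $p$ is bounded. Let $Y$ be the set of all lifts $u$ with $u^p=1$. Its normalised inner products are zero or $p$th roots of unity.

*Case 3: $N=S_1\times\dots\times S_t$, with the $S_j$ isomorphic, simple and nonabelian.* Then $U=U_1\otimes\dots\otimes U_t$, where $U_j$ is a nontrivial irreducible module for the Schur cover $\widetilde S_j$. Counting traceless factors gives an $H$-invariant grading of $B$ with $t+1$ nonzero parts. So $t$ is bounded.

If $|S_1|$ is bounded, let $Y$ be the union of the images of the $\widetilde S_j$. Otherwise $S_1$ is basic, by the classification and by Lemma C.2 applied to the normaliser of $S_1$, which has index $t$. The nonidentity elements of $C_{S_j}$ then have prime order that does not divide the order of the Schur multiplier. Each has a unique lift of the same order in the image of $\widetilde S_j$. Let $Y$ be the set of these lifts. It is $H$-invariant, since $C_{S_j}$ is preserved by automorphisms. The group $N$ has boundedly many orbits on $Y\times Y$, so there are boundedly many distances.

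In Cases 2 and 3, the set $GY\subseteq\mathcal A$ also has boundedly many distances, because different blocks are orthogonal. It is visible by Lemma C.1. Let $\Omega$ be the disjoint union of $X$ and all these sets.

In every case, let $D\subseteq B$ be the span of $1$ together with $\mathfrak h$ or $Y$. The powers $D^a$ are $H$-submodules, and they grow strictly until they equal $B$. So $B$ is a quotient of a bounded tensor power of $D$. By complete reducibility, $\operatorname{End}(V_x)$ embeds as an $H$-module in a bounded direct sum $M$ of tensor powers of $\mathbb{C}[\Omega]\oplus\mathfrak s_{\mathbb{C}}$. The induced module then embeds in $\mathbb{C}[X]\otimes M$. Summing over the orbits on $X$ completes the proof. ∎

**Lemma C.4.** *For each simple ideal $\mathfrak s_z$, there is a tuple $\tau_z$ of $\operatorname{Inn}(\mathfrak s_z)$-invariant tensors of positive order on $\mathfrak s_z$ such that every $\operatorname{Inn}(\mathfrak s_z)$-invariant tensor is a linear combination of diagrams in $\tau_z$. The $G$-orbit of $\tau_z$ is visible.*

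*Proof.* If $\mathfrak s_z$ has bounded rank, it is one fixed Lie algebra, and Lemma A.5 applies.

Otherwise $\mathfrak s_z$ is classical, with a natural module of unbounded dimension $d$. By the classical first fundamental theorems (Goodman and Wallach, 2009), its invariant multilinear forms of order less than $d/2$ are spanned by products of traces $\operatorname{tr}(\xi_1\cdots\xi_a)$. The algebra $\operatorname{Mat}_d(\mathbb{C})$ is spanned by products of at most two elements of $\mathfrak s_z$. It is therefore a direct summand of $\bigoplus_{a\le2}(\mathfrak s_z)_{\mathbb{C}}^{\otimes a}$. Its multiplication, its trace and the inclusion of $\mathfrak s_z$ are then given by invariants of order at most $6$. Let $\tau_z$ be a basis of the invariants of orders $1,\dots,6$.

The stabiliser $G_z$ acts on $\tau_z$ through $\operatorname{Out}(\mathfrak s_z)$, which has order at most $6$. Translates that belong to different ideals are orthogonal. So Lemma C.1 applies. ∎

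There are boundedly many $G$-orbits of simple ideals, since $\mathfrak s_{\mathbb{C}}$ has bounded length. We add one orbit $G\tau_z$ to $\Omega$ for each of them. Proposition C.3 remains true, and the set of simple ideals is an equivariant image of a subset of $\Omega$. We now fix $\Omega$, together with an embedding of $\mathbb{C}[\Omega]$ as a tensor module.

## D. Proof of Proposition A.1

We regard a linear map between subspaces of tensor powers as a tensor, extending it by zero on the orthogonal complement. Elements of direct sums are treated component by component.

Call a tensor *local* if it is fixed by the stabiliser $G_\omega$ of some tuple $\omega$ in $\Omega$. Let $\mathcal D_r$ be the set of linear combinations of diagrams whose boxes are of two kinds:

- $G$-invariant tensors of order at most $r$;
- *point boxes*, which contain components of the basis vectors $\delta_w\in\mathbb{C}[\Omega]$.

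The set $\mathcal D_r$ is closed under tensor products, contractions, composition, transposition and the action of $\widehat G$. All its members are local.

Conversely, each local tensor $f$ lies in $\mathcal D_r$ for some $r$ that depends on $f$. Indeed, $g\omega\mapsto gf$ defines an equivariant map between tensor modules. This map is an invariant tensor, and it takes $\delta_\omega$ to $f$. Our task is to choose one $r$ for all orders.

**Lemma D.1 (Averaging).** *For all sufficiently large $r$, the average of any $f\in\mathcal D_r$ over any $G_\omega$ lies in $\mathcal D_r$. The average over $G$ can be written without point boxes.*

*Proof.* Take $r$ large enough that the following invariants have order at most $r$: the multiplication, unit and summation maps of $\mathbb{C}[\Omega]$, the indicator of equality, and the indicators of the orbits on $\Omega^{m_0}$ from Theorem A.2.

We claim that the indicator of every $G$-orbit on tuples is a combination of diagrams in these tensors. We use induction on its defining formula. Boolean operations are polynomial operations on indicators. For an existential quantifier, sum over the variable. The result is a $G$-invariant function on tuples, so it takes boundedly many values. A polynomial of bounded degree therefore turns it into the indicator of its support. This proves the claim.

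A diagram with point boxes has the form $\Phi(\delta_{\mathbf w})$, where $\mathbf w$ is a tuple and $\Phi$ is an equivariant diagram without point boxes. Its average over $G_\omega$ is a multiple of $\Phi$ applied to the indicator of $G_\omega\mathbf w$. That indicator is obtained by contracting the indicator of the $G$-orbit of $(\omega,\mathbf w)$ with $\delta_\omega$. If $\omega$ is empty, no point boxes remain. ∎

**Lemma D.2.** *For all sufficiently large $r$, every local tensor in every tensor power of $\mathcal A$ lies in $\mathcal D_r$.*

*Proof.* Take $r$ large enough for Lemma D.1. Increase it so that $\mathcal D_r$ contains the embedding of Proposition C.3, an equivariant left inverse of it, and the chosen tuples $\tau_z$. Then $\mathcal D_r$ also contains all translates of the $\tau_z$.

It is now enough to treat a tensor $f\in\mathbb{C}[\Omega^a]\otimes\mathfrak s_{\mathbb{C}}^{\otimes b}$ that is fixed by some $G_\omega$. Split it into components
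$$\delta_{\mathbf w}\otimes f_{\mathbf w,\mathbf z},\qquad f_{\mathbf w,\mathbf z}\in(\mathfrak s_{z_1}\otimes\dots\otimes\mathfrak s_{z_b})_{\mathbb{C}} .$$
The identity component of $G$ fixes $\Omega$ pointwise and induces $\prod_z\operatorname{Inn}(\mathfrak s_z)$ on $\mathfrak s$. Hence $f_{\mathbf w,\mathbf z}$ is a linear combination of tensor products of invariants of the distinct ideals in $\mathbf z$. By Lemma C.4, every component lies in $\mathcal D_r$.

The group $G_\omega$ has boundedly many orbits on the pairs $(\mathbf w,\mathbf z)$. So $f$ is a linear combination of the $G_\omega$-averages of boundedly many components, and Lemma D.1 applies. ∎

It remains to recover the phases. For tuples $\mathbf x=(x_1,\dots,x_a)$ and $\mathbf y=(y_1,\dots,y_b)$ in $X$, put
$$V(\mathbf x,\mathbf y)=V_{x_1}\otimes\dots\otimes V_{x_a}\otimes V_{y_1}^*\otimes\dots\otimes V_{y_b}^* .$$
Define its *weight* to be $\sum_jx_j-\sum_jy_j\in\mathbb{Z}[\widehat X]$.

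Consider only those $r$ for which Lemmas D.1 and D.2 hold and $\mathcal D_r$ contains the projection onto $\mathcal A$ and all the projections $x\in X$. Call $V(\mathbf x,\mathbf y)$ *$r$-neutral* if its identity map factors as
$$V(\mathbf x,\mathbf y)\xrightarrow{\ \iota\ }M\xrightarrow{\ \beta\ }V(\mathbf x,\mathbf y),\qquad\iota,\beta\in\mathcal D_r,$$
where $M$ is a direct sum of boundedly many tensor powers of $\mathcal A$.

**Lemma D.3.** *Whether $V(\mathbf x,\mathbf y)$ is $r$-neutral depends only on its weight. The $r$-neutral weights form a $\widehat G$-submodule $L_r\subseteq\mathbb{Z}[\widehat X]$, and $L_r\subseteq L_{r+1}$.*

*Proof.* Neutrality is preserved by tensor products, reordering of factors and the action of $\widehat G$. It is preserved by duality, because the trace form identifies $\mathcal A$ with its dual. The spaces $\mathbb{C}$ and $V_x\otimes V_x^*\subseteq\mathcal A$ are neutral.

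Any space $W=V(\mathbf x,\mathbf y)$ is a retract of $V_x\otimes V_x^*\otimes W$ by maps in $\mathcal D_r$: insert the identity of $V_x$, and then take the normalised trace. So inserting or deleting a factor $V_x\otimes V_x^*$ does not affect neutrality. Any two spaces of equal weight are related by these moves and by reordering. ∎

*Proof of Proposition A.1.* The set $X$ is tame, so Theorem 4.2 applies to the permutation group that $G$ induces on it. Hence there is an $r$ such that $L_{r'}=L_r$ for all $r'\ge r$. We show that this $r$ works.

Let $f\in V^{\otimes m}$ be $G$-invariant. Let $f_{\mathbf x}$ be a nonzero component of $f$, lying in $W=V_{x_1}\otimes\dots\otimes V_{x_m}$. It is fixed by $G_{\mathbf x}$, so it is local. So is the linear form $\bar f_{\mathbf x}=\langle\,\cdot\,,f_{\mathbf x}\rangle\in W^*$. Both lie in $\mathcal D_{r'}$ for some $r'\ge r$.

The map
$$W\to W\otimes W^*,\qquad v\mapsto v\otimes\bar f_{\mathbf x},$$
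has a left inverse, namely contraction with $f_{\mathbf x}/\|f_{\mathbf x}\|^2$. Both maps lie in $\mathcal D_{r'}$. The space $W\otimes W^*$ has weight zero, so $W$ is $r'$-neutral. Since $L_{r'}=L_r$, it is also $r$-neutral.

Choose $\iota,\beta\in\mathcal D_r$ that witness this. The tensor $\iota(f_{\mathbf x})$ is local and lies in a sum of tensor powers of $\mathcal A$. By Lemma D.2 it belongs to $\mathcal D_r$. Therefore
$$f_{\mathbf x}=\beta(\iota(f_{\mathbf x}))\in\mathcal D_r .$$

Finally, $f$ is a linear combination of the $G$-averages of the $f_{\mathbf x}$, with one term for each of the boundedly many orbits on $X^m$. By Lemma D.1, it is a linear combination of diagrams in $\mathcal D_r$ without point boxes. This proves Proposition A.1, and with it Theorem 4.1. ∎

## E. Examples

### E.1 Orthogonal and symmetric groups

For $O(n)$ with $n\to\infty$, the signature is empty and $\mathfrak D_k^l$ is the set of Brauer diagrams. The same holds for $SO(n)$, because the determinant eventually has order greater than $k+l$. For the constant sequence $SO(n)$, one box of order $n$ holds the determinant, and it gives the Brauer–Grood diagrams of Pearce-Crump (2023). For $S_n$, the single box $\sum_ae_a^{\otimes3}$ generates the partition diagrams.

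### E.2 Why subsequences are needed

For $d>t\ge1$, let $G_{d,t}\le O(2^d)$ act on the real functions on $\mathbb F_2^d$. It is generated by the affine permutations and by the multiplications by $(-1)^{f}$, where $f$ is a polynomial of degree at most $t$. The number $d_m(G_{d,t})$ is at most the number of affine orbits on $m$-tuples, which is bounded independently of $d$ and $t$.

The sign changes fix $\delta_{x_1}\otimes\dots\otimes\delta_{x_m}$ exactly when the formal sum of the $x_j$ modulo $2$ lies in the dual of the Reed–Muller code of degree $t$. That dual code has minimum weight $2^{t+1}$. In orders below $2^{t+1}$, the group $G_{d,t}$ therefore has the same invariants as the larger group that contains all sign changes. In order $2^{t+1}$ it has more. Any generating set must contain a box of order at least $2^{t+1}$.

For each fixed $t$, Theorem 4.1 gives a duality along a subsequence with $d\to\infty$. A sequence in which every $t$ occurs infinitely often has boundedly many layers, but no single signature serves for all of it.
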